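\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbf{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Compl}{\mathit{Compl}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\el}{\mathrm{el}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\EXP}[1]{\textup{#1\textsc{ExpTime}}}

\title{Deciding When a Conjunctive Query Has\\
a Maximal Complete Specialization in Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
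\maketitle

\begin{abstract}
Table completeness statements declare which parts of a database are complete.
If the statements are recursive, a conjunctive query can have complete
conjunctive specializations without having a maximal one. We ask when recursion
in the query language repairs this, and prove that the existence of a maximal
complete specialization in Datalog is decidable. The result holds for all
conjunctive queries and all finite sets of statements, over finite databases,
under set semantics and without integrity constraints. The best complete
specialization is always given by a greatest fixed point. We construct one
Datalog program, with linearly many variables per rule, that is always a
complete specialization and that computes the best one whenever any Datalog
program does. The existence problem is in \EXP{3} and is \EXP{2}-hard. A more
general problem asks for a complete Datalog specialization that contains all
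complete specializations of a given more specific conjunctive query. We show
that this problem is \EXP{3}-complete.
\end{abstract}

\section{Introduction}

A database that lacks some facts may still be known to hold all facts of a
certain kind. Table completeness statements (TCSs) record such knowledge. A query
is \emph{complete} if the statements guarantee that the missing facts do not
affect its answers. When a query is not complete, one would like to evaluate a
complete query that is contained in it and loses as little as possible. Corman,
Nutt and Savkovi\'c~\cite{CNS} call such a query a \emph{maximal complete
specialization} (MCS). They look for MCSs among the conjunctive queries (CQs),
and show that under recursive statements there may be none.

Their counterexample is the first of three scenarios about flights that we use
for illustration.
\begin{enumerate}
\item[(i)] The database holds every connection that has an onward connection:
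\[\Compl(\rel{conn}(X,Y);\ \rel{conn}(Y,Z)).\]
The query $Q(X)\leftarrow\rel{conn}(X,Y)$ has no conjunctive MCS, because ever
longer round trips give ever better specializations. All of them, however, are
contained in one complete Datalog query, which returns the cities from which a
round trip can be reached.
\item[(ii)] The database holds every connection that has both an incoming and an
onward connection:
\[\Compl(\rel{conn}(X,Y);\ \rel{conn}(W,X),\rel{conn}(Y,Z)).\]
The recursion is no longer linear, but Datalog still suffices. One keeps the
connections that lie on a walk from a round trip to a round trip.
\item[(iii)] A route has an origin, a destination and an alternate airport. The
database holds every route that can be continued from both of the latter:
\[\Compl(\rel{route}(X,Y,Z);\ \rel{route}(Y,U,V),\rel{route}(Z,U',V')).\]
Now $Q(X)\leftarrow\rel{route}(X,Y,Z)$ has no MCS even in Datalog
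(Example~\ref{ex:route}).
\end{enumerate}
In each scenario the best specialization evaluates $Q$ over a \emph{greatest}
fixed point, whereas Datalog computes least fixed points. We therefore have to
decide whether, over finite databases, a given greatest fixed point can be
replaced by some Datalog program, with no bound on that program given in advance.

The model of partially complete databases goes back to Motro~\cite{Motro} and
Levy~\cite{Levy}, and checking the completeness of a CQ was studied
in~\cite{RN,NPS}. The algorithms of~\cite{CNS} find MCSs among the CQs of a given
size, which suffices for acyclic statements. In data integration, recursive plans
are the classical remedy when no finite maximal rewriting exists~\cite{DGL}.

The failure of this remedy in scenario~(iii) is essentially a theorem of Bodirsky
and K\'ara~\cite{BK}, who proved that Datalog cannot detect the unsatisfiability
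of order constraints $x>y\lor x>z$. The link between Datalog and bounded
treewidth is classical~\cite{FV}. For constraint satisfaction over finite
templates, solvability by Datalog is decidable~\cite{BaKo} and the width hierarchy
collapses~\cite{Barto}. These results do not apply here: already in~(i) one must
detect directed cycles, which no finite template describes. Bodirsky, Kn\"auer
and Rudolph~\cite{BKR} treat guarded second-order logic, in which our fixed
points can be expressed. They characterize Datalog expressibility by pebble games
and obtain a canonical program for each width. This does not tell which width to
try, so it gives no decision procedure. To our knowledge, none was known for the
present problem.

\paragraph{Contributions}
We consider arbitrary CQs and finite sets of TCSs, with no restriction on
arities, constants or recursion. Databases are finite, queries have set
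semantics, and Datalog has neither negation nor inequality.
\begin{itemize}
\item We construct a canonical Datalog query that is always a complete
specialization. It is an MCS whenever a Datalog MCS exists, and it then contains
every complete specialization in any query language. Its rules have at most $2w$
variables, where $w$ bounds the arities and the number of variables in the query
and in each statement.
\item We show that a Datalog MCS exists exactly if the complete conjunctive
specializations of some bounded treewidth yield all answers that complete
specializations can yield. In that case treewidth $2w-1$ is enough.
\item We show that the existence of a Datalog MCS is decidable in \EXP{3} and is
\EXP{2}-hard. Our procedure solves a more general problem, in which optimality is
required only for a given part of the query. That problem is \EXP{3}-complete.
\end{itemize}

\paragraph{Organization}
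Section~\ref{sec:prelim} fixes the setting and describes the best specialization.
Section~\ref{sec:program} constructs the canonical program, and
Section~\ref{sec:optimal} proves that it is optimal. Section~\ref{sec:decide}
gives the decision procedure. The lower bounds are proved in the appendix.

\section{Query Completeness}\label{sec:prelim}

\paragraph{Preliminaries}
An \emph{instance} is a finite set of facts over an infinite set $\dom$ of
values. A \emph{query} maps instances to sets of tuples, and $Q'\sqsubseteq Q$
means that $Q'(D)\subseteq Q(D)$ for all instances $D$. CQs are written
$Q(\bar u)\leftarrow B$ and are safe. Both CQs and Datalog programs may use
constants. A \emph{match} of a conjunction of atoms in $D$ is an assignment that
sends all its atoms into $D$.

\paragraph{Completeness Theory}
A TCS $\Compl(A;G)$ consists of an atom $A$ and a possibly empty conjunction $G$
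of atoms. If $\alpha$ assigns values to all its variables, we call $\alpha G$ a
\emph{support} of the fact $\alpha A$. For a set $\C$ of TCSs, $T_\C(D)$ is the
set of facts of $D$ that have a support contained in $D$. An ideal instance $D^i$
and an available instance $D^a$ satisfy $\C$ if
$T_\C(D^i)\subseteq D^a\subseteq D^i$. A query $Q'$ is \emph{complete} if
$Q'(D^i)=Q'(D^a)$ for all such pairs~\cite{NPS,CNS}.

\begin{definition}[Datalog MCS]
A \emph{complete specialization} (CS) of $Q$ is a complete query contained in
$Q$. A \emph{Datalog MCS} of $Q$ is a Datalog CS of $Q$ that is not strictly
contained in another Datalog CS of $Q$.
\end{definition}

From now on we fix a finite set $\C$ of TCSs and two CQs $P\sqsubseteq Q$, and we
work over their relation symbols. The query $P$ describes the part of $Q$ for
which we want an optimal result. The main case is $P=Q$.

Let $w\ge1$ bound the arities and the number of variables in $P$, in $Q$ and in
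each TCS. Let $\con$ be the set of constants in $P$, $Q$ and $\C$; if there are
none, we add one. Values outside $\con$ are called \emph{elements}, and $\el(x)$
is the set of elements occurring in an object $x$. Homomorphisms between
instances are the identity on $\con$. The \emph{treewidth} of an instance is that
of the graph on its elements in which two elements are adjacent if they occur in
a common fact. The treewidth of a CQ is that of its canonical database, obtained
by freezing the variables into fresh elements.

\paragraph{The Best Specialization}
An instance $N$ is \emph{closed} if $T_\C(N)=N$. Unions and homomorphic images of
closed instances are closed. Hence every $D$ has a largest closed subset, its
\emph{kernel} $K(D)$, which is reached by iterating $T_\C$. We put
\[Q^*(D)=Q(K(D)).\]

\begin{proposition}[Best Specialization]\label{prop:best}
\leavevmode
\begin{enumerate}
\item $Q^*$ is a CS of $Q$ and contains every CS of $Q$.
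\item $Q^*$ is the union of the conjunctive CSs of $Q$.
\item A Datalog query is a Datalog MCS of $Q$ iff it is equivalent to $Q^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $(D^i,D^a)$ satisfies $\C$, then $K(D^i)\subseteq T_\C(D^i)\subseteq D^a$, so
the two kernels coincide. Thus $Q^*$ is complete, and $Q^*\sqsubseteq Q$ because
$Q$ is monotone. Any CS $Q'$ satisfies
$Q'(D)=Q'(T_\C(D))=\dots=Q'(K(D))\subseteq Q^*(D)$. This proves~1.

Let $N$ be closed and $\bar b\in Q(N)$. Turning the elements of $N$ into
variables gives a CQ with head $\bar b$ that is contained in $Q$. It is complete,
since homomorphic images of $N$ lie in the kernel. Taking $N=K(D)$ proves~2.

By~2, a Datalog CS that misses an answer of $Q^*$ can be enlarged by adding a
conjunctive CS. Together with~1, this proves~3.
\end{proof}

We call a CS of $Q$ \emph{exhaustive for $P$} if it contains $P^*$, that is, if
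it contains all CSs of $P$. A Datalog MCS is thus a Datalog CS that is exhaustive
for $Q$.

Let $Q^{(k)}(D)$ consist of the tuples $h\bar b$ such that $\bar b\in Q(N)$ for
some closed instance $N$ of treewidth at most $k$ and $h\colon N\to D$ is a
homomorphism.

\begin{lemma}[Bounded Treewidth]\label{lem:unfold}
The query $Q^{(k)}$ is the union of the conjunctive CSs of $Q$ of treewidth at
most $k$. Every Datalog query contained in $Q^*$ is contained in some $Q^{(k)}$.
If its constants are in $\con$ and its rules have at most $v$ variables, one can
take $k=v-1$.
\end{lemma}

\begin{proof}
By the previous proof, $Q^{(k)}$ is a union of conjunctive CSs of treewidth at
most $k$. Conversely, let $Q'\sqsubseteq Q^*$ be any CQ of treewidth at most $k$,
with canonical database $N'$ and frozen head $\bar b$. Then $\bar b\in Q(K(N'))$,
and $K(N')$ is closed and has treewidth at most $k$. So $Q'\sqsubseteq Q^{(k)}$.

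A Datalog query is the union of the CQs obtained by unfolding its rules. Each
unfolding has a tree decomposition with one bag per rule application, holding the
variables of that application and the program's constants outside $\con$.
\end{proof}

\section{A Canonical Datalog Specialization}\label{sec:program}

Facts belong to the kernel because they support each other, possibly in a
circular way. We first break supports into small steps. We then single out the
circular arguments that Datalog can follow.

\paragraph{Claims and Sequents}
A \emph{claim} is obtained by selecting some atoms from the body of $P$, from the
body of $Q$, or from one TCS, and substituting values for some of their
variables. Claims are multisets: atoms that become equal are not merged. A claim
has at most $w$ elements. We identify a ground claim with one atom with that
fact, and write $\rel{true}$ for the empty claim. If $Q(\bar u)\leftarrow B$ and
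$\alpha\bar u=\bar a$ for an assignment $\alpha$ of the head variables, then
$Q[\bar a]$ is the claim $\alpha B$. We define $P[\bar a]$ likewise. Since
$P\sqsubseteq Q$, the claim $Q[\bar a]$ is defined whenever $P[\bar a]$ is.

A \emph{sequent} $\sigma$ is a pair $(L(\sigma),R(\sigma))$ of finite sets of
claims, which it \emph{assumes} and \emph{guarantees}, respectively. For a finite
set $\cS$ of sequents, $L(\cS)$ and $R(\cS)$ are the corresponding unions. We say
that $\sigma$ \emph{follows from} $\cS$, written $\cS\vdash\sigma$, if
\[R(\sigma)\subseteq R(\cS)\qquad\text{and}\qquad
L(\cS)\subseteq L(\sigma)\cup R(\cS).\]
This is a form of circular assume-guarantee reasoning, as used in
verification~\cite{AL}. The \emph{axioms} of an instance $D$ are the following
sequents:
\begin{itemize}
\item[(A0)] $(\emptyset,\{\rel{true}\})$;
\item[(A1)] $(\{c[X/a]\},\{c\})$, where $X$ is a variable of $c$ and $a\in\dom$;
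\item[(A2)] $(\{c_1,c_2\},\{c\})$, where $c$ is split into two nonempty parts
$c_1,c_2$ with no common variable;
\item[(A3)] $(\{\alpha G\},\{\alpha A\})$, where $\Compl(A;G)\in\C$, the
assignment $\alpha$ is defined exactly on the variables of $A$, and
$\alpha A\in D$.
\end{itemize}
Substituting values for elements preserves $\vdash$. It also turns axioms into
axioms, provided that in (A3) the resulting fact is in the instance.

\begin{lemma}[Soundness]\label{lem:sound}
\leavevmode
\begin{enumerate}
\item If $\{\sigma_1,\dots,\sigma_n\}\vdash\sigma$ and $\cS_i\vdash\sigma_i$ for
all $i$, then $\bigcup_i\cS_i\vdash\sigma$.
\item Suppose that $\{\tau_i,\sigma_i\}\vdash\sigma_{i-1}$ for $1\le i\le n$, that
$\sigma_n=\sigma_0$, and that $R(\sigma_0)\subseteq\bigcup_iR(\tau_i)$. Then
$\{\tau_1,\dots,\tau_n\}\vdash\sigma_0$.
\item If $\cS$ is a finite set of axioms of $D$ with $L(\cS)\subseteq R(\cS)$,
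then every claim in $R(\cS)$ has a match in $K(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 is immediate from the definition.

For~2, let $U=\bigcup_iR(\tau_i)$. We have $R(\sigma_n)\subseteq U$ and
$R(\sigma_{i-1})\subseteq U\cup R(\sigma_i)$, so all $R(\sigma_i)$ are contained
in $U$. Hence $L(\tau_i)\cup L(\sigma_i)\subseteq L(\sigma_{i-1})\cup U$. By
induction, all $L(\tau_i)$ are contained in $L(\sigma_0)\cup U$.

For~3, let $F$ be the set of facts in $R(\cS)$. Every other nonempty claim in
$R(\cS)$ is guaranteed by an axiom (A1) or (A2) whose assumptions are in
$R(\cS)$. By induction on the number of variables plus the number of atoms, every
claim in $R(\cS)$ has a match in $F$. A fact can only be guaranteed by (A3).
Therefore $F\subseteq D$, and every fact of $F$ has a support in $F$. Thus
$F\subseteq K(D)$.
\end{proof}

\paragraph{Frames and Derivations}
A \emph{frame} $(D,H)$ consists of an instance $D$ and a finite family $H$ of
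sets of at most $w$ elements, called \emph{bags}. We require that $H$ is closed
under subsets and contains a nonempty bag. An object $x$ is \emph{over} a set $b$
if $\el(x)\subseteq b$, and it is \emph{local} if it is over some bag. A frame has
finitely many local sequents. We write $\sigma\to_\tau\sigma'$ if the three
sequents are over a common bag and $\{\tau,\sigma'\}\vdash\sigma$.

\begin{definition}[Valid and Derivable]
A claim $c$ is \emph{valid} in a frame if $(\emptyset,\{c\})$ follows from a set
of local axioms. The \emph{derivable} sequents form the least set of local
sequents such that:
\begin{itemize}
\item[(D1)] local axioms are derivable;
\item[(D2)] if $\sigma\to_\tau\sigma'$ and $\tau,\sigma'$ are derivable, then so
is $\sigma$;
\item[(D3)] if $\sigma\leadsto\sigma$, then $\sigma$ is derivable.
\end{itemize}
Here $\sigma\leadsto\sigma'$ means that there is a chain of local sequents
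$\sigma=\sigma_0\to_{\tau_1}\dots\to_{\tau_n}\sigma_n=\sigma'$, with $n\ge0$, in
which all $\tau_i$ are derivable and $R(\sigma)\subseteq\bigcup_iR(\tau_i)$. A
claim $c$ is derivable if $(\emptyset,\{c\})$ is.
\end{definition}

Validity allows arbitrary circular arguments. A derivation closes one cycle at a
time, and everything that branches off the cycle must have been derived before.

The sequent $(\emptyset,\emptyset)$ is derivable by (D3) with $n=0$. By (D2),
derivable sequents over a common bag can be \emph{merged} into their
componentwise union. One more application of (D2) gives:
\begin{equation}\label{eq:merge}
\text{if $\cS\vdash\sigma$, all these sequents are over one bag, and those in
$\cS$ are derivable, then so is $\sigma$.}
\end{equation}

\begin{lemma}[Valid Claims]\label{lem:valid}
We have $\bar a\in P^*(D)$ iff $P[\bar a]$ is valid in some frame $(D,H)$.
\end{lemma}

\begin{proof}
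The ``if'' direction is Lemma~\ref{lem:sound}(3). Conversely, let $H$ contain all
sets of at most $w$ elements of $D$, and let $Z$ be the set of claims with a match
in $K(D)$. Every $c\in Z$ is guaranteed by a local axiom with assumptions in $Z$.
We use (A1) if $c$ has a variable, and otherwise (A0), (A3) or (A2) according as
$c$ has no, one or several atoms. So all claims in $Z$ are valid.
\end{proof}

\paragraph{The Program}
Fix $2w$ elements and regard them as Datalog variables. The \emph{canonical
program} $\Pi$ has the rules below, for all sequents, tuples and sets $O,O'$ of
claims over these elements. In a $\rel{Path}$ atom, $O$ holds the guarantees of
$\sigma$ that the chain has yet to provide.
\[
\begin{array}{r@{\ }c@{\ }l@{\quad}l}
\rel{Der}(\sigma)&\leftarrow&&\text{if $\sigma$ has the form (A0), (A1) or (A2)}\\
\rel{Der}(\sigma)&\leftarrow&\alpha A&\text{if $\sigma=(\{\alpha G\},\{\alpha A\})$ has the form (A3)}\\
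\rel{Der}(\sigma)&\leftarrow&\rel{Der}(\tau),\rel{Der}(\sigma')&\text{if }\{\tau,\sigma'\}\vdash\sigma\\
\rel{Path}(\sigma,\sigma,R(\sigma))&\leftarrow&&\\
\rel{Path}(\sigma,\sigma'',O')&\leftarrow&\rel{Path}(\sigma,\sigma',O),\rel{Der}(\tau)
 &\text{if }\{\tau,\sigma''\}\vdash\sigma'\text{ and }O\subseteq O'\cup R(\tau)\\
\rel{Der}(\sigma)&\leftarrow&\rel{Path}(\sigma,\sigma,\emptyset)&\\
\rel{Ans}(\bar a)&\leftarrow&\rel{Der}((\emptyset,\{Q[\bar a]\}))&
\end{array}
\]
An expression $\rel{Der}(\cdot)$ or $\rel{Path}(\cdot)$ with elements
$e_1,\dots,e_j$ abbreviates an atom $p(e_1,\dots,e_j)$, whose predicate name $p$
is the expression with each $e_i$ replaced by $i$. Rules are included for all
ways of ordering the elements. To make the rules safe, each variable is
restricted by a unary predicate that collects $\con$ and the values of the input.
There are exponentially many claims over $2w$ elements, so $\Pi$ can be
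constructed in doubly exponential time.

\begin{proposition}[Canonical Program]\label{prop:program}
The query $\Pi$ is a CS of $Q$. If $Q[\bar a]$ is derivable in a frame $(D,H)$,
then $\bar a\in\Pi(D)$.
\end{proposition}

\begin{proof}
Read a ground atom $p(a_1,\dots,a_j)$ as the expression $p$ with each $i$ replaced
by $a_i$. The side conditions of the rules survive this substitution, even if it
is not injective. Consider a proof tree for $\rel{Ans}(\bar a)$ over $D$, and let
$\cS$ be the set of all axioms introduced in it by the first two kinds of rules.
By induction, using Lemma~\ref{lem:sound}(1) and~(2), we get
$\cS\vdash(\emptyset,\{Q[\bar a]\})$. By Lemma~\ref{lem:sound}(3),
$\bar a\in Q(K(D))$, and all facts $\alpha A$ used in the tree are in $K(D)$.
Replace every element that does not occur in $K(D)$ by a fixed member of $\con$.
This gives a proof of $\rel{Ans}(\bar a)$ over $K(D)$. As $\Pi$ is monotone, we
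obtain $\Pi(D)=\Pi(K(D))\subseteq Q^*(D)$. Hence $\Pi$ is a CS.

For the second statement, the rules copy (D1)--(D3). Along a chain we take
$O'=O\setminus R(\tau)$, which maintains $O\subseteq R(\sigma')$. Each rule
application then involves at most two bags, and so at most $2w$ elements. Elements
that do not occur in $D$ are again replaced by a member of $\con$. This leaves
$\bar a$ unchanged, since $Q[\bar a]$ has a match in $D$ by
Lemma~\ref{lem:sound}.
\end{proof}

\section{Optimality of the Canonical Program}\label{sec:optimal}

Our main result says that $\Pi$ succeeds whenever any Datalog program does.

\begin{theorem}[Characterization of Datalog Specializations]\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[(a)] $Q$ has a Datalog CS that is exhaustive for $P$;
\item[(b)] $P^*\sqsubseteq Q^{(k)}$ for some $k$;
\item[(c)] in every frame, $Q[\bar a]$ is derivable whenever $P[\bar a]$ is valid;
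\item[(d)] $P^*\sqsubseteq\Pi$.
\end{enumerate}
If they hold, then (b) holds with $k=2w-1$.
\end{theorem}

The difficult implication is from (b) to (c). Given a frame, we pass to a finite
cover of it in which all small sets are acyclic. By~(b), a closed instance of
small treewidth maps into the cover. Its image may be large and cyclic. We
therefore process the instance bottom-up, and after each step we compress the
part already seen so that it stays small, and hence acyclic.

\subsection{Acyclic Covers}

Otto proved that every finite hypergraph has a finite bisimilar cover in which
all induced subhypergraphs with at most $n$ vertices are acyclic. Acyclic
hypergraphs have join trees~\cite{BFMY}. For families closed under subsets, his
theorem therefore reads as follows.

\begin{theorem}[Otto~\cite{Otto}]\label{thm:otto}
Let $H$ be the family of bags of a frame and let $n\ge1$. There are a finite
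nonempty family $H'$ of sets, closed under subsets, and a map
$\pi\colon\bigcup H'\to\bigcup H$ such that:
\begin{itemize}
\item[(C1)] $\pi$ maps every member of $H'$ injectively onto a member of $H$;
\item[(C2)] if $b'\in H'$ and $\pi b'\subseteq b\in H$, then $b=\pi b''$ for some
$b''\in H'$ containing $b'$;
\item[(C3)] every $U\subseteq\bigcup H'$ with $|U|\le n$ has a \emph{join tree}.
This is a finite tree labelled with members of $H'$ contained in $U$, such that
every member of $H'$ contained in $U$ is a subset of a label, and the nodes whose
labels contain any given element are connected.
\end{itemize}
\end{theorem}

We take $\bigcup H'$ to consist of elements and extend $\pi$ by the identity on
$\con$. Let $D'$ be the set of facts $f$ over members of $H'$ with $\pi f\in D$.
We call the frame $(D',H')$ an \emph{$n$-cover} of $(D,H)$. A local sequent
$\sigma$ of the cover is \emph{admissible} if $\pi\sigma$ is derivable in $(D,H)$.
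Local axioms of the cover are admissible. By projection, \eqref{eq:merge} holds
in the cover with ``admissible'' in place of ``derivable''.

\begin{lemma}[Lifting]\label{lem:lift}
If $c$ is a local claim of a cover and $\pi c$ is valid in $(D,H)$, then $c$ is
valid in the cover.
\end{lemma}

\begin{proof}
Let the set $\cS$ of local axioms witness the validity of $\pi c$. Let $\cS'$
consist of the local axioms of the cover that project into $\cS$. Take a local
claim $d$ such that $\pi d$ is guaranteed by some $\tau\in\cS$. By (C1) and (C2),
there is a bag containing $\el(d)$ that is mapped bijectively onto $\el(\tau)$.
The copy of $\tau$ over this bag is in $\cS'$ and guarantees $d$. This applies to
$d=c$ and to every $d\in L(\cS')$, so $\cS'\vdash(\emptyset,\{c\})$.
\end{proof}

A match in $D'$ need not lie in one bag. It can nevertheless be built by local
steps, by the argument that underlies the treeification of queries
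in~\cite{BGO}.

\begin{lemma}[Local Matching]\label{lem:match}
Let $c$ be a local claim of an $n$-cover with $n\ge w$, and let $\mu$ be a match
of $c$ in $D'$. There is a set $\cS$ of local axioms over $\el(\mu c)$ such that
every claim in $\{c\}\cup L(\cS)$ is in $R(\cS)$ or is a fact of $\mu c$.
\end{lemma}

\begin{proof}
We use induction on the number of variables plus the number of atoms. If $c$ is a
fact, take $\cS=\emptyset$. If $c$ is empty or can be split, use (A0), or (A2) and
the induction hypothesis. Otherwise every atom of $c$ has a variable, and the
atoms are connected through shared variables. It suffices to find a variable $X$
such that $c[X/\mu X]$ is local, since we can then use (A1).

If some $\mu X$ is in $\con$, we take that $X$. If not, take a join tree for
$\el(\mu c)$ and root it at a node containing $\el(c)$. Every fact of $\mu c$ is
over some label, so the nodes containing some $\mu X$ form a connected set. Let
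$v$ be the topmost of them. Each element of $c$ occurs in an atom together with a
variable, and therefore occurs at or below $v$. It also occurs at the root, and
hence at $v$. So the label of $v$ contains $\el(c)$ and some $\mu X$.
\end{proof}

\subsection{Compressing Circular Arguments}

The next lemma is the core of the proof. Its bound does not depend on $n$ or on
the cover.

\begin{lemma}[Compression]\label{lem:compress}
Let $s$ be the number of local sequents of $(D,H)$. Let $\cS$ be a set of
admissible sequents of an $n$-cover with $|\el(\cS)|\le n$. Suppose that
$\cS\vdash(E,\{c\})$, where $|E|\le m$. Then $(E,\{c\})$ follows from at most
$2(m+1)s$ admissible sequents. If $E=\emptyset$, then $(\emptyset,\{c\})$ is
itself admissible.
\end{lemma}

\begin{proof}
A \emph{layout} is a finite tree in which each node $v$ carries a bag $b_v$ of the
cover and an admissible sequent $\tau_v$ over $b_v$. We require that the nodes
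containing any given element are connected, and that $(E,\{c\})$ follows from the
$\tau_v$. A layout exists: distribute $\cS$ over a join tree for $\el(\cS)$ and
merge the sequents at each node. Fix a layout with the fewest nodes.

Let $W$ be the set of claims in its sequents. Choose for each $d\in W$ a
\emph{home}. This is a node that guarantees $d$, if there is one. Otherwise
$d\in E$, and the home is a node that assumes $d$. \emph{Mark} the homes of $c$
and of the claims that are not guaranteed. At most $m+1$ nodes are marked, and a
claim with an unmarked home is guaranteed there. By connectedness,
\begin{equation}\label{eq:home}
\text{if $d\in W$ is over $b_v$, then $d$ is over every bag on the path from $v$
to the home of $d$.}
\end{equation}

\emph{Step 1: every leaf is marked.}
Suppose that $v$ is an unmarked leaf. Since some node is marked, $v$ has a
neighbour $u$. Let $W'$ be the set of claims of $W$ over $b_u\cap b_v$, and let
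$R'$ consist of those with home $v$. Then $R'\subseteq R(\tau_v)$. An assumption
of $\tau_v$ either has home $v$, or is in $W'$ by~\eqref{eq:home}. So
$\{\tau_v\}\vdash(W',R')$, and $(W',R')$ is admissible.

Delete $v$ and merge $(W',R')$ into $\tau_u$. By~\eqref{eq:home}, every remaining
claim with home $v$ is in $R'$, and so is still guaranteed. All other claims keep
their homes. This is a smaller layout, a contradiction.

\emph{Step 2: no path consists of $s$ unmarked nodes of degree two.}
Suppose that $v_1,\dots,v_s$ is such a path, and let $v_0$ and $v_{s+1}$ be its
outer neighbours. We draw it from left to right and write $b_l,\tau_l$ for the
data at $v_l$. For $0\le l\le s$, let $W_l$ be the set of claims of $W$ over
$b_l\cap b_{l+1}$. Let $R_l\subseteq W_l$ consist of those whose home lies on the
right side of the edge $v_lv_{l+1}$.

For $1\le l\le s$, consider a claim of $W$ over $b_l$. By~\eqref{eq:home}, it
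belongs to $W_{l-1}$, to $R(\tau_l)$ or to $R_l$, according as its home is to the
left of $v_l$, at $v_l$, or to the right of $v_l$. Hence
\begin{equation}\label{eq:step}
R_{l-1}\subseteq R(\tau_l)\cup R_l,\qquad
L(\tau_l)\cup W_l\subseteq W_{l-1}\cup R(\tau_l)\cup R_l .
\end{equation}
By the choice of $s$, there are $i<j$ with $\pi(W_i,R_i)=\pi(W_j,R_j)$. Call
$v_{i+1},\dots,v_j$ the \emph{segment}. Put $Z=R_i\cap R_j$ and
$\sigma_l=(W_l,R_l\setminus Z)$ for $i\le l\le j$. We make three observations.
\begin{itemize}
\item By~\eqref{eq:home}, $Z\subseteq R_l\subseteq W_l$ for $i\le l\le j$.
With~\eqref{eq:step} this gives $\sigma_{l-1}\to_{\tau_l}\sigma_l$ for
$i<l\le j$.
\item By~\eqref{eq:home}, $R_i\setminus Z$ is exactly the set of claims of $W_i$
with home in the segment. Each of them is guaranteed by one of
$\tau_{i+1},\dots,\tau_j$.
\item By (C1), $\pi$ is injective on $W_i$ and on $W_j$. So
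$\pi(R_i\setminus Z)=\pi R_i\setminus\pi Z=\pi(R_j\setminus Z)$, and
$\pi\sigma_i=\pi\sigma_j$.
\end{itemize}
Thus $\pi\sigma_i\leadsto\pi\sigma_i$, and $\sigma_i$ is admissible by (D3).

Now read the path from right to left. This replaces each $R_l$ by
$W_l\setminus R_l$, and the projections at $i$ and $j$ still agree. The same
argument yields an admissible sequent $\sigma'$ that assumes $W_j$ and guarantees
the claims of $W_j$ with home in the segment.

Delete the segment, join $v_i$ to $v_{j+1}$, merge $\sigma_i$ into $\tau_i$, and
merge $\sigma'$ into $\tau_{j+1}$. An element that occurs on both sides is in
$b_i\cap b_{j+1}$, so connectedness is preserved. By~\eqref{eq:home}, a remaining
claim with home in the segment is in $W_i$ or in $W_j$, and so is still
guaranteed. All other claims keep their homes. Again we have a smaller layout, a
contradiction.

\emph{Step 3: counting.}
By Step~1, at most $2(m+1)$ nodes are marked or have degree at least three. They
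are joined by fewer than $2(m+1)$ paths, and by Step~2 each of these has at most
$s-1$ inner nodes. So the layout has at most $2(m+1)s$ nodes. If $E=\emptyset$,
only one node is marked. By Step~1 it is the only node, and~\eqref{eq:merge}
applies.
\end{proof}

\subsection{Decomposing Closed Instances}

To apply Lemma~\ref{lem:compress} we need pieces that rely on few outside facts.
A \emph{hierarchy} for a nonempty closed instance $N$ consists of a support
$\supp(f)\subseteq N$ for each $f\in N$ and a binary tree whose leaves are the
facts of $N$. For a node $t$, let $N_t$ be the set of leaves below $t$, and let
\[\Out(t)=\Bigl(\bigcup_{f\in N_t}\supp(f)\Bigr)\setminus N_t .\]
The \emph{width} of the hierarchy is the largest size of a set $\Out(t)$.

\begin{lemma}[Hierarchies]\label{lem:hierarchy}
For every $k$ there is an $m\ge1$ such that every nonempty closed instance $N$ of
treewidth at most $k$ has a hierarchy of width at most $m$.
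\end{lemma}

\begin{proof}
Take a rooted binary tree decomposition of width at most $k$ in which each fact
has a leaf of its own. Remove the subtrees without facts and contract the nodes
with one child. For every node $t$ of the resulting tree, at most $k+1$ elements
occur both in $N_t$ and in $N\setminus N_t$.

Order the values of $N$ and the variables of each TCS. For each $f\in N$, choose a
TCS $\Compl(A;G)$ that provides a support of $f$ in $N$. Let $\alpha_f$ be the
lexicographically least assignment with $\alpha_fA=f$ and $\alpha_fG\subseteq N$,
and put $\supp(f)=\alpha_fG$.

Fix a node $t$. Call an element of $N$ \emph{inner} if it occurs only in $N_t$,
and \emph{outer} if it does not occur in $N_t$. The remaining elements and the
members of $\con$ are \emph{shared}. No fact contains both an inner and an outer
element. The \emph{pattern} of $f\in N_t$ records the chosen TCS and, for each
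variable, whether its value under $\alpha_f$ is inner or outer, or else which
shared value it is.

Let $f,g\in N_t$ have the same pattern. Let $\beta$ agree with $\alpha_g$ on the
outer variables and with $\alpha_f$ on the others. An atom without outer
variables has the same image under $\beta$ as under $\alpha_f$; this includes
$A$. An atom with an outer variable has no inner variable, so it has the same
image under $\beta$ as under $\alpha_g$. Hence $\beta A=f$ and
$\beta G\subseteq N$. By minimality, the outer part of $\alpha_f$ is
lexicographically at most that of $\alpha_g$. By symmetry the two are equal.

A fact in $\Out(t)$ has no inner element. It is therefore determined by a pattern
and an atom of the TCS. So $|\Out(t)|$ is at most the number of atoms in $\C$
times $(k+3+|\con|)^w$.
\end{proof}

\begin{proposition}[Small Treewidth Gives Derivations]\label{prop:key}
For every frame $(D,H)$ and every $k$ there is a cover $(D',H')$ with the
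following property: if $\bar a'\in Q^{(k)}(D')$ is local, then $Q[\pi\bar a']$ is
derivable in $(D,H)$.
\end{proposition}

\begin{proof}
Take $m$ from Lemma~\ref{lem:hierarchy} and $s$ from Lemma~\ref{lem:compress}.
Let $r$ be at least $2(m+1)s$ and at least the number of sequents over a set of
$w$ elements. Let $(D',H')$ be an $n$-cover for $n=(2m+1)rw$.

Let $N$ be closed and of treewidth at most $k$, and let $h\colon N\to D'$ be a
homomorphism. We first show that $(\emptyset,\{hf\})$ is admissible for all
$f\in N$. We may assume $N\ne\emptyset$ and fix a hierarchy of width at most $m$.
We prove by induction on its nodes $t$:
\begin{equation}\label{eq:ind}
\text{for each $f\in N_t$, the sequent $(h\Out(t),\{hf\})$ follows from at most
$r$ admissible sequents.}
\end{equation}

Let $t$ be the leaf $f$. The fact $hf$ has the support $h\supp(f)$ in $D'$. The
corresponding axiom (A3) is local, and we apply Lemma~\ref{lem:match} to its
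assumption. We obtain local axioms, over at most $w$ elements in total, from
which $(h\supp(f),\{hf\})$ follows. They guarantee $hf$, and
$\supp(f)\subseteq\Out(t)\cup\{f\}$. So~\eqref{eq:ind} holds.

Let $t$ have children $t_1,t_2$. Let $F$ consist of $f$ and the facts of
$\Out(t_1)\cup\Out(t_2)$ that lie in $N_t$, so that $|F|\le2m+1$. For each
$g\in F$, apply the induction hypothesis at the child containing $g$, and let
$\cS$ be the union of the resulting sets. Then $\cS$ guarantees $hF$. Every fact
of $\Out(t_1)\cup\Out(t_2)$ is in $F$ or in $\Out(t)$, so
$\cS\vdash(h\Out(t),\{hf\})$. Since $|\el(\cS)|\le(2m+1)rw=n$,
Lemma~\ref{lem:compress} gives~\eqref{eq:ind}.

At the root, $\Out(t)$ is empty. By the last statement of
Lemma~\ref{lem:compress}, each $(\emptyset,\{hf\})$ is admissible.

Now let $N$ and $h$ witness that $\bar a'\in Q^{(k)}(D')$. The local claim
$Q[\bar a']$ has a match in $hN$. Take the axioms that Lemma~\ref{lem:match}
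provides for it, together with the admissible sequents $(\emptyset,\{g\})$ for the
facts $g$ of the match. They have at most $w$ elements in total, and
$(\emptyset,\{Q[\bar a']\})$ follows from them. By Lemma~\ref{lem:compress} this
sequent is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b) follows from Proposition~\ref{prop:best}(1) and
Lemma~\ref{lem:unfold}.

(b)$\Rightarrow$(c). Let $P[\bar a]$ be valid in $(D,H)$. This claim is local, and
since $P$ is safe, so is $\bar a$. Take the cover of Proposition~\ref{prop:key}.
By (C1) and (C2), some bag of the cover is mapped bijectively onto $\el(\bar a)$.
Let $\bar a'$ be the copy of $\bar a$ over that bag. By Lemma~\ref{lem:lift},
$P[\bar a']$ is valid in the cover. By Lemma~\ref{lem:valid} and~(b),
$\bar a'\in P^*(D')\subseteq Q^{(k)}(D')$. So $Q[\bar a]$ is derivable in $(D,H)$.

(c)$\Rightarrow$(d) follows from Lemma~\ref{lem:valid} and
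Proposition~\ref{prop:program}, and (d)$\Rightarrow$(a) holds because $\Pi$ is a
CS. Finally, $\Pi\sqsubseteq Q^{(2w-1)}$ by Lemma~\ref{lem:unfold}.
\end{proof}

\begin{corollary}[Datalog MCSs]\label{cor:mcs}
Let $P=Q$. Then $Q$ has a Datalog MCS iff $\Pi\equiv Q^*$, iff
$Q^*\equiv Q^{(k)}$ for some $k$, iff $Q^*\equiv Q^{(2w-1)}$.
\end{corollary}

\section{Deciding the Existence of Datalog Specializations}\label{sec:decide}

\paragraph{The Decision Procedure}
We test condition~(c) of Theorem~\ref{thm:main} in guarded negation fixed-point
logic (GNFP). Its formulas are built from atoms and equalities by $\land$, $\lor$
and $\exists$, by negation of formulas whose free variables are guarded by an
atom, and by least fixed points that have no first-order parameters and range
over guarded tuples. Greatest fixed points of the same kind are definable by
duality. B\'ar\'any, ten Cate and Segoufin~\cite{BCS}, building on~\cite{BB},
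proved that satisfiability of GNFP over finite structures is decidable in
\EXP{2}.

Rule (D3) asks a chain to return to its starting point, which is not a guarded
condition. In a finite frame, however, it can be replaced by the following rule:
\begin{itemize}
\item[(D3$'$)] if there is an infinite sequence
$\sigma\leadsto\sigma_1\leadsto\sigma_2\leadsto\cdots$, then $\sigma$ is
derivable.
\end{itemize}
Clearly (D3$'$) subsumes (D3). Conversely, an infinite sequence repeats some
$\sigma_i$. Since $\leadsto$ is transitive, $\sigma_i$ is derivable by (D3). Then
$\sigma$ is derivable by finitely many applications of (D2).

\begin{theorem}[Decidability]\label{thm:upper}
Given CQs $P\sqsubseteq Q$ and a finite set $\C$ of TCSs, one can decide in
\EXP{3} whether $Q$ has a Datalog CS that is exhaustive for $P$. In particular,
one can decide in \EXP{3} whether $Q$ has a Datalog MCS, and construct one if it
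exists.
\end{theorem}

\begin{proof}
We construct, in exponential time, a GNFP sentence that has a finite model iff
condition~(c) fails.

\emph{Frames.}
A \emph{template} is a claim over $w$ fixed placeholder elements. There are
exponentially many templates, say $e$. For a $w$-tuple $\bar x$, we write
$p(\bar x)$ for the result of substituting $\bar x$ into the template $p$. We use
a $w$-ary relation $\rel{Bag}$, and a $w$-ary relation $F_p$ for each template $p$
that is a fact. A finite structure with nonempty $\rel{Bag}$ describes a frame.
Its bags are the subsets of the $\rel{Bag}$ tuples, and its facts are the
$p(\bar x)$ with $F_p(\bar x)$. Every frame is described in this way, apart from
facts that are not claims, and these occur in no axiom.

\emph{Sequents.}
We add a unary relation $\rel{One}$ and a relation $\rel{Code}$ of arity $w+3e$.
A \emph{code} is a tuple $z=(\bar x,\bar y)$ in $\rel{Code}$. Reading $\bar y$ as
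$3e$ bits through $\rel{One}$ selects three sets of templates. Substituting
$\bar x$ gives three sets of claims $L(z)$, $R(z)$ and $O(z)$. Let $\Psi$ say
that:
\begin{itemize}
\item the first $w$ entries of every code form a $\rel{Bag}$ tuple;
\item every $\rel{Bag}$ tuple extends to a code;
\item in every code, each entry of $\bar y$ can be replaced by a value in
$\rel{One}$, and also by a value not in $\rel{One}$, so that the result is a code.
\end{itemize}
This is a GNFP sentence. In its models, the codes denote exactly the local
triples of sets of claims. Every frame is described by a finite model of $\Psi$.

An equation $p(\bar x)=q(\bar x')$ is the disjunction, over the partitions of the
$2w$ variables that make it true, of the equalities in the partition. From these
equations we express inclusions between coded sets, using negation only in front
of $\rel{One}$. In the same way we express that the selected claims of several
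codes are over one $\rel{Bag}$ tuple. An axiom has at most three claims, so there
are exponentially many shapes of axioms. We thus obtain the following formulas of
exponential size:
\begin{itemize}
\item $\rel{Ax}(z)$ says that $(L(z),R(z))$ is an axiom;
\item $\rel{Step}(z,t,z')$ says that the three coded sequents satisfy
$\sigma\to_\tau\sigma'$;
\item $\rel{Start}(z,z')$ says that $z$ and $z'$ code the same sequent and
$O(z')=R(z')$;
\item $\rel{Goal}(z,z')$ says that, for some $\bar a$, we have
$R(z)=\{P[\bar a]\}$, $L(z')=\emptyset$ and $R(z')=\{Q[\bar a]\}$.
\end{itemize}

\emph{Fixed points.}
Below, all quantifiers and fixed points range over codes, so $\rel{Code}$ serves
as their guard. We write $\bar x$ for the first $w$ entries of $z$.
\begin{align*}
\rel{Val}={}&\nu V(z).\ \bigwedge_p\Bigl(\text{$p$ is not selected for $R(z)$}\\
&\qquad\lor\exists t\,z'\,\bigl(\rel{Ax}(t)\land p(\bar x)\in R(t)\land
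 L(t)\subseteq R(z')\land V(z')\bigr)\Bigr),\\
\rel{Drv}={}&\mu X(z).\ \rel{Ax}(z)\lor
 \exists t\,z'\,\bigl(\rel{Step}(z,t,z')\land X(t)\land X(z')\bigr)\lor\rel{Inf}(z),\\
\rel{Inf}={}&\nu Y(z).\ \exists z'\,\bigl(\rel{Start}(z,z')\land\rel{Chain}(z')\bigr),\\
\rel{Chain}={}&\mu Z(z).\ \bigl(O(z)=\emptyset\land Y(z)\bigr)\\
&\qquad\lor\exists t\,z'\,\bigl(\rel{Step}(z,t,z')\land X(t)\land
 O(z)\subseteq O(z')\cup R(t)\land Z(z')\bigr).
\end{align*}
The valid claims form the largest set in which every claim is guaranteed by a
local axiom with assumptions in the set. So $\rel{Val}(z)$ says that all claims
in $R(z)$ are valid. Next, $\rel{Chain}(z)$ says that a finite chain with side
sequents in $X$ provides all of $O(z)$ and ends in $Y$. Hence $\rel{Inf}$ is the
premise of (D3$'$), and $\rel{Drv}$ defines derivability. The required sentence is
\[\Psi\land\exists z\,z'\,\bigl(\rel{Goal}(z,z')\land\rel{Val}(z)\land
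\rel{Code}(z')\land\neg\rel{Drv}(z')\bigr).\]
Its finite satisfiability can be decided in triply exponential time. For $P=Q$,
if it has no finite model, then $\Pi$ is a Datalog MCS by
Corollary~\ref{cor:mcs}.
\end{proof}

A set of statements can also be tested once for all queries.

\begin{corollary}[All Queries]
It is decidable whether a finite set $\C$ of TCSs is such that every Datalog query
over its relation symbols has a Datalog MCS.
\end{corollary}

\begin{proof}
For each relation symbol, test the CQ that returns the whole relation. If all
these CQs have Datalog MCSs, then $K(D)$ is computed by a Datalog program. So
$Q'(K(D))$ is a Datalog query for every Datalog query $Q'$. It is the greatest CS
of $Q'$, because the proof of Proposition~\ref{prop:best}(1) uses only
monotonicity.
\end{proof}

\paragraph{Computational Complexity}
The bound of Theorem~\ref{thm:upper} is optimal for the general problem.

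\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Deciding whether a CQ has a Datalog MCS wrt a finite set of TCSs is
\EXP{2}-hard.
\item Deciding, for CQs $P\sqsubseteq Q$ and a finite set of TCSs, whether $Q$ has
a Datalog CS that is exhaustive for $P$ is \EXP{3}-complete.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Under table completeness statements, every conjunctive query has a best complete
specialization, given by a greatest fixed point. We showed that it is decidable
whether Datalog expresses this specialization over finite databases, and that one
explicit program does so whenever any program does.

The exact complexity of the case $P=Q$ remains open, between \EXP{2} and \EXP{3}.
The canonical program has doubly exponential size, so an implementation would
need to generate its rules on demand. We have not treated integrity constraints,
or the corresponding question for linear Datalog.

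\appendix
\section*{Appendix}

We abbreviate $\Compl(A;G)$ as $A\Leftarrow G$.

\section{Branching Excludes Bounded Treewidth}

Like Bodirsky and K\'ara~\cite{BK}, we use graphs of large girth. The girth of a
directed graph is taken in the underlying undirected multigraph, so loops and
double edges count as cycles. Free groups are residually finite. Hence, for any
number of generators, there are finite groups whose Cayley graphs, with edges
$\gamma\to\gamma x$ for the generators $x$, have arbitrarily large girth.

Given a hierarchy, a \emph{dependency path} is a sequence of facts in which each
fact belongs to the chosen support of the previous one.

\begin{lemma}[Branching]\label{lem:branch}
Let $N$ have a hierarchy of width at most $m$, where $m\ge1$. Let $\rho$ assign to
each fact of $N$ a \emph{location} in a directed graph of girth greater than $5m$.
Let $N^\circ\subseteq N$. Suppose that from every $f\in N^\circ$ there are two
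dependency paths that end in $N^\circ$, at two different out-neighbours of
$\rho(f)$, and whose other facts are located at $\rho(f)$. Then
$N^\circ=\emptyset$.
\end{lemma}

\begin{proof}
For a node $t$, put $J_t=\rho(N_t\cap N^\circ)$, $O_t=\rho(\Out(t))$ and
$U_t=J_t\cup O_t$. Let $f\in N_t\cap N^\circ$ with $\rho(f)\notin O_t$. If one of
its two paths leaves $N_t$, then the first fact outside $N_t$ is in $\Out(t)$. That
fact is not located at $\rho(f)$, so it is the last fact of the path. In any case,
both paths end at locations in $U_t$.

Thus $U_t$ spans at least $2(|U_t|-|O_t|)$ edges. If $0<|U_t|\le5m$, then $U_t$
spans a forest, and therefore $|U_t|<2|O_t|\le2m$.

It follows by induction that $|U_t|\le2m$ for all $t$. Indeed, $|U_t|\le m+1$ at a
leaf, and $|U_t|\le2m+2m+m$ at an inner node, so the forest bound applies. At the
root $O_t=\emptyset$, and the same bound forces $U_t=\emptyset$.
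\end{proof}

\begin{example}\label{ex:route}
Consider scenario~(iii). Given $k$, take $m$ from Lemma~\ref{lem:hierarchy} and a
finite group with generators $x_1,x_2$ whose Cayley graph has girth greater than
$5m$. The instance $D_k$ of all facts $\rel{route}(\gamma,\gamma x_1,\gamma x_2)$
is closed, so $Q^*(D_k)\ne\emptyset$. Let $h$ map a closed instance $N$ of
treewidth at most $k$ into $D_k$. Locate $f\in N$ at the first argument of $hf$.
Lemma~\ref{lem:branch} with $N^\circ=N$ shows that $N$ is empty. So
$Q^{(k)}(D_k)=\emptyset$, and $Q$ has no Datalog MCS.
\end{example}

\section{The Existence of a Datalog MCS is 2ExpTime-Hard}

A \emph{disjunctive inclusion dependency} has the form
$S(\bar X)\to\bigvee_i\exists\bar Y_i\,A_i$, where $\bar X$ consists of distinct
variables and each $A_i$ is an atom. It is \EXP{2}-hard to decide whether an
instance $I$ and a set $\Sigma$ of such dependencies entail a Boolean CQ
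$q$~\cite{BMMP}. The dependencies belong to the guarded fragment, so if the
entailment fails, there is a finite countermodel~\cite[Theorem~1.2]{BGO}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
For each relation $S$, let $\delta_1,\dots,\delta_j$ be the dependencies with
premise $S(\bar X)$. With fresh relations $S_\delta$, take the statement
$S(\bar X)\Leftarrow S_{\delta_1}(\bar X),\dots,S_{\delta_j}(\bar X)$, and the
statement $S_\delta(\bar X)\Leftarrow A_i$ for each disjunct of each $\delta$. Add
the statement of scenario~(iii), with $\rel{route}$ fresh. Finally, for every
relation $S'$, old or new, add a \emph{shortcut} $S'(\bar Z)\Leftarrow B_q$, where
$B_q$ is the body of $q$ and $\bar Z$ consists of distinct fresh variables. Let
$Q$ be the Boolean CQ whose body consists of $I$ and $\rel{route}(X,Y,Z)$.

Suppose that $I$ and $\Sigma$ entail $q$. A closed instance in which $q$ is false
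cannot use a shortcut, and so satisfies $\Sigma$. Hence $q$ holds in every closed
instance that contains $I$. Conversely, every instance satisfying $q$ is closed.
So $Q^*$ is the conjunction of $Q$ and $q$, which is a CQ.

Otherwise, take a finite countermodel. Add $S_\delta(\bar a)$ for each of its
facts $S(\bar a)$ and each $\delta$ with premise $S$, and add the instance $D_k$ of
Example~\ref{ex:route}, built for the present $m$. The result is closed, satisfies
$Q$, and falsifies $q$. A closed instance $N$ that maps into it uses no shortcut.
If $N$ has treewidth at most $k$, then Lemma~\ref{lem:branch} shows that it has no
$\rel{route}$ fact. Here $N^\circ$ is the set of $\rel{route}$ facts, and the other
facts are located arbitrarily. Thus $Q^*\not\equiv Q^{(k)}$ for all $k$, and there
is no Datalog MCS.
\end{proof}

\section{The Existence of an Exhaustive Datalog CS is 3ExpTime-Hard}

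\paragraph{A Tiling Problem}
An input consists of a set $\Theta$ of tiles, a tile $\theta_0$, a set of
productions $\theta\to\theta_1\dots\theta_j$ with $0\le j\le2$, two deterministic
finite automata $\mathcal A_0,\mathcal A_1$ over $\Theta$, and a number $n$ in
unary. Let $M=\mathrm{lcm}(1,\dots,2^n)$. A \emph{tiled tree} is a possibly
infinite tree labelled with tiles, with root label $\theta_0$, in which each node
and its children match a production. A \emph{fault} is a downward path
$u_0,\dots,u_d$ such that
\begin{itemize}
\item $M$ divides $d$ and $\mathcal A_0$ accepts the word of labels (type~0), or
\item $M$ does not divide $d$ and $\mathcal A_1$ accepts that word (type~1).
\end{itemize}

\begin{lemma}[Tiling]\label{lem:tiling}
The existence of a finite tiled tree without faults is \EXP{3}-hard.
\end{lemma}

\begin{proof}
Every language in \EXP{3} is accepted by an alternating machine with binary
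branching and space $2^{2^n}$, where $n\ge3$ is polynomial in the input
length~\cite{CKS}. We have $M\ge2^{2^n}$~\cite{Nair}.

Along each branch, tiles spell successive configurations, called \emph{rows}. The
first tile of each row is \emph{flagged}. A tile records its cell and the two
neighbouring cells, the transition that produced the row, and the state and
scanned symbol of the row. In the first row it also records its position, up to
the end of the input. Productions check that these data are consistent within a
row, and that the first row is an initial configuration of some length. After an
existential row the tree continues with one applicable transition, and after a
universal row it branches into both. An accepting row is followed by a flagged
leaf. A rejecting row cannot be continued.

Call a pair of tiles \emph{compatible} if the second is such a leaf, or if its
cell results from the three cells of the first under the transition recorded in
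the second. The machine accepts iff there is a finite tiled tree in which all rows
have length $M$ and all pairs at distance $M$ on a branch are compatible.

Let $\mathcal A_1$ accept the words of length at least two in which exactly the
first and the last tile are flagged. Let $\mathcal A_0$ accept the words of length
at least two in which only the first tile is flagged. Let it also accept the words
with exactly one flagged tile after the first position whose first and last tiles
are incompatible. Both automata have polynomial size. The absence of the three
corresponding kinds of faults says, in turn, that row lengths are multiples of
$M$, that they are at most $M$, and that pairs at distance $M$ are compatible.
\end{proof}

\paragraph{The Statements}
One group of statements generates tiled trees, with jumps from every node to new
trees. A second group searches for faults. To check a fault of type~0 it starts
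$2^n$ threads, which count steps modulo $1,\dots,2^n$. Each thread starts a new
search where it stops. The search can avoid branching only if all threads stop at
the same node, and then they have travelled a multiple of $M$ steps.

We use the constants $0$ and $1$. The relations $E$, $J_1$, $J_2$ and
$\rel{Lab}_\theta$ are declared complete without condition. The \emph{search
relations} are $\rel{Seek}$ of arity $1$, $\rel{Fork}_j$ of arity $1+j$ for
$0\le j\le n$, and $\rel{Run}_p$ of arity $1+2n$ for each state $p$ of the two
automata, whose state sets are disjoint. For each production
$\theta\to\theta_1\dots\theta_j$ we take
\begin{align*}
\rel{Gen}_\theta(X)\Leftarrow{}&\rel{Lab}_\theta(X),\ \rel{All}_0(X),\
E(X,Y_1),\rel{Gen}_{\theta_1}(Y_1),\dots,E(X,Y_j),\rel{Gen}_{\theta_j}(Y_j),\\
&J_1(X,Z_1),\rel{Gen}_{\theta_0}(Z_1),\ J_2(X,Z_2),\rel{Gen}_{\theta_0}(Z_2).
\end{align*}
For $0\le j\le2n$ there is a single statement for $\rel{All}_j(X,\bar U)$, where
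$\bar U$ has length $j$. Its condition contains $S(X,\bar U)$ for every search
relation $S$ of arity $1+j$. If $j<2n$, it also contains
$\rel{All}_{j+1}(X,\bar U,0)$ and $\rel{All}_{j+1}(X,\bar U,1)$. So a closed
instance containing $\rel{Gen}_\theta(a)$ contains every search fact with first
argument $a$ and further arguments in $\{0,1\}$.

For every search relation $S$ and every tile $\theta$ there is a \emph{default}
statement $S(X,\bar U)\Leftarrow\rel{Gen}_\theta(X)$. The \emph{proper} statements
are listed next. Here $p_0,p_1$ are the initial states of
$\mathcal A_0,\mathcal A_1$, and $p\theta$ is the successor of the state $p$ under
$\theta$.
\[
\begin{array}{r@{\ }c@{\ }l@{\quad}l}
\rel{Seek}(X)&\Leftarrow&E(X,Y),\rel{Seek}(Y)\\
\rel{Seek}(X)&\Leftarrow&\rel{Run}_{p_1}(X,\bar U,\bar0)\\
\rel{Seek}(X)&\Leftarrow&\rel{Fork}_0(X)\\
\rel{Fork}_j(X,\bar U)&\Leftarrow&\rel{Fork}_{j+1}(X,\bar U,0),\rel{Fork}_{j+1}(X,\bar U,1)&(j<n)\\
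\rel{Fork}_n(X,\bar U)&\Leftarrow&\rel{Run}_{p_0}(X,\bar U,\bar0)\\
\rel{Run}_p(X,\bar U,\bar t)&\Leftarrow&\rel{Lab}_\theta(X),E(X,Y),\rel{Run}_{p\theta}(Y,\bar U,\bar t')\\
\rel{Run}_p(X,\bar U,\bar0)&\Leftarrow&\rel{Lab}_\theta(X),J_1(X,Z),\rel{Seek}(Z)&(p\theta\text{ accepting in }\mathcal A_0)\\
\rel{Run}_p(X,\bar U,\bar V,1,\bar V')&\Leftarrow&\rel{Lab}_\theta(X)&(p\theta\text{ accepting in }\mathcal A_1)
\end{array}
\]
In the sixth line, $(\bar t,\bar t')$ ranges over $(\bar0,\bar U)$ and the $n$
pairs $(\bar V\,1\,0\cdots0,\ \bar V\,0\,1\cdots1)$ that describe a binary
decrement. In the last line, the constant $1$ may take any of the $n$ counter
positions.

A \emph{thread} is a sequence of $\rel{Run}$ facts that starts with counter
$\bar0$ and follows the sixth line. If its parameter $\bar U$ is the binary number
$q$, then its counter is zero after $d$ steps iff $q+1$ divides $d$.

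Finally, we take the Boolean queries
\[P\leftarrow\rel{Gen}_{\theta_0}(X),\rel{Seek}(X)\qquad\text{and}\qquad
Q\leftarrow\rel{Seek}(X).\]
Clearly $P\sqsubseteq Q$, and the construction takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Membership is Theorem~\ref{thm:upper}. The class \EXP{3} is closed under
complement. By Lemma~\ref{lem:tiling} and Theorem~\ref{thm:main}, it suffices to
show that $P^*\sqsubseteq Q^{(k)}$ holds for some $k$ iff every finite tiled tree
has a fault.

\emph{Suppose that every finite tiled tree has a fault.}
Let $P$ hold in $K(D)$. Call a value $a$ a \emph{root} if
$\rel{Gen}_{\theta_0}(a)\in K(D)$. Unfolding the supports of $\rel{Gen}$ facts from
a root $a$ gives a tiled tree $T_a$ with a map into $K(D)$. The image of each node
carries its label, all search facts with bit arguments, and a $J_1$-edge to a
root.

For each root $a$ we build a piece $N_a$ on fresh elements, with a homomorphism
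into $K(D)$. Its first element $x_a$ is mapped to $a$ and carries $\rel{Seek}$.
\begin{itemize}
\item If $T_a$ is infinite, it has an infinite branch, whose image repeats a
value. Let $N_a$ be the resulting $E$-path leading into an $E$-cycle, with
$\rel{Seek}$ on every element.
\item Otherwise choose a fault $u_0,\dots,u_d$. Copy the path from the root of
$T_a$ to $u_d$ with its $E$ and $\rel{Lab}$ facts, and put $\rel{Seek}$ on its
elements up to $u_0$.

If the fault has type~1, choose $q<2^n$ such that $q+1$ does not divide $d$. Add
the $\mathcal A_1$-thread with parameter $q$ from $u_0$ to $u_d$.

If it has type~0, add all $\rel{Fork}$ facts at $u_0$ and all $2^n$
$\mathcal A_0$-threads from $u_0$ to $u_d$. Add also the fact $J_1(u_d,x_{a'})$,
where $a'$ is a root that is a $J_1$-successor of the image of $u_d$.
\end{itemize}
In the union of the pieces, every search fact is supported by a proper statement.
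So the union is closed. It satisfies $Q$ and maps into $D$. Every element has at
most one outgoing $E$- or $J_1$-edge, and no other fact has two elements. Hence
the treewidth is at most $2$, and $P^*\sqsubseteq Q^{(2)}$.

\emph{Suppose that $T$ is a finite tiled tree without faults.}
Given $k$, take $m$ from Lemma~\ref{lem:hierarchy}. Take a finite group with
generators $x_{u,i}$, for $u\in T$ and $i\in\{1,2\}$, whose Cayley graph has girth
greater than $5m$. The instance $D$ has the elements $(\gamma,u)$, for $\gamma$ in
the group and $u\in T$. For each $\gamma$ it contains a copy of $T$ with its $E$,
$\rel{Lab}$ and $\rel{Gen}$ facts, and with all search facts and $\rel{All}$ facts
that have bit arguments. It also has a $J_i$-edge from $(\gamma,u)$ to the root of
the copy $\gamma x_{u,i}$. The default statements support the search facts, so $D$
is closed and $P^*$ holds in $D$.

Let $N$ be nonempty, closed and of treewidth at most $k$, and let $h\colon N\to D$
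be a homomorphism. Fix a hierarchy of width at most $m$. Locate $f\in N$ at
$\gamma$ if the first argument of $hf$ is in the copy $\gamma$. Let $N^\circ$
consist of the $\rel{Gen}$ and $\rel{Seek}$ facts. We check the hypothesis of
Lemma~\ref{lem:branch}, describing facts by their images under $h$.

The support of a $\rel{Gen}$ fact at $(\gamma,u)$ contains $\rel{Gen}$ facts
located at $\gamma x_{u,1}$ and $\gamma x_{u,2}$, as required.

Now take a $\rel{Seek}$ fact located at $\gamma$. Consider the search facts that
can be reached from it through search facts located at $\gamma$. If one of them
uses a default statement, we reach a $\rel{Gen}$ fact at $\gamma$ and continue as
before. So assume that all of them use proper statements. Since $T$ is finite, the
$\rel{Seek}$ facts lead down to a node $u$ at which the second or third statement
is used, and every thread started there eventually stops. An $\mathcal A_1$-thread
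could only stop at the end of a fault of type~1. Hence the third statement is
used.

For every $q<2^n$ there is then an $\mathcal A_0$-thread from $u$ to some node
$v_q$. The word along this path is accepted by $\mathcal A_0$, and $q+1$ divides
its number of steps. If all $v_q$ were equal, the path would be a fault of type~0.
So $v_q\ne v_{q'}$ for some $q,q'$. These two threads lead to $\rel{Seek}$ facts
at the different locations $\gamma x_{v_q,1}$ and $\gamma x_{v_{q'},1}$.

By Lemma~\ref{lem:branch}, $N$ has no $\rel{Seek}$ fact. So $Q^{(k)}$ is false in
$D$, and $P^*\not\sqsubseteq Q^{(k)}$ for every $k$.
\end{proof}

\end{document}
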